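# Every Continuous Monotone Operator on ℝⁿ Has an Auxiliary Function for a Fixed-Step Predictor-Corrector Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether partially relaxed strong monotonicity is needed for fixed-step predictor-corrector methods, once the convex function in the auxiliary problem may be adapted to the operator. In $\mathbb R^n$ it is not. We prove that the whole derivative of a monotone map, including its skew part, is dominated by the Hessian of a convex function. It follows that every continuous monotone operator satisfies an exact three-point inequality with respect to some auxiliary function. With this function and absolute step sizes, a predictor-corrector method converges for every solvable mixed quasi variational inequality whose bifunction is skew-symmetric, convex in its first argument, and has a maximal monotone diagonal subdifferential. The ergodic rate is $O(1/N)$, and the auxiliary function does not depend on the bifunction. Its gradient need only oscillate $O(n)$ times as much as the operator. This order is optimal, and in infinite dimensions a continuous auxiliary function may fail to exist.

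**Mathematics Subject Classification:** 49J40, 47H05, 90C33.

**Key words:** Variational inequalities, Auxiliary principle, Predictor-corrector method, Bregman distance, Monotone operator.

## 1. Introduction

The auxiliary principle [9] solves a variational inequality through a sequence of regularized problems in which the operator is frozen. Noor and Memon [15] applied it to general mixed quasi variational inequalities with a skew-symmetric bifunction. Their regularization is quadratic, their predictor and corrector have separate fixed step sizes, and their operator satisfies a three-point inequality called partially relaxed strong monotonicity. That inequality forces the operator to be Lipschitz continuous after the change of variable built into the problem. The principle, however, allows other strongly convex functions in place of the quadratic [5, 19]. This raises a question. Does every continuous monotone operator satisfy a usable three-point inequality for some convex function, chosen once for all bifunctions?

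Earlier work assumes a relation between the operator and the convex function. The rate $O(1/N)$ is known under Lipschitz continuity [14], relative smoothness [2], area convexity [16, 12] and relative Lipschitzness [6]; see also [18]. For operators that are only Hölder continuous the rate in [14] is slower, and for merely continuous operators one uses a line search [17]. When the operator is a gradient, its potential can serve as the convex function. A general monotone operator offers no such candidate, and monotonicity puts no pointwise restriction on the skew part of its derivative. We know of no published existence theorem for general monotone operators in this direction.

We answer the question affirmatively in $\mathbb R^n$. A volume comparison gives a convex function whose Hessian dominates the full derivative of the operator. An integration over triangles then gives a three-point inequality with no error term. This inequality is weaker than relative Lipschitzness, but we show that it suffices for convergence at the rate $O(1/N)$ when the corrector step is shorter than the predictor step. We also determine the optimal order in $n$ of the size of the auxiliary function, and give a counterexample in Hilbert space.

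The auxiliary function is obtained by a compactness argument. We make no claim about the cost of computing it or of solving the auxiliary problems.

## 2. Preliminaries

Throughout, $H=\mathbb R^n$, except in Theorem 3.10(ii). Let $T:H\to H$, let $g:H\to H$ be a homeomorphism, and let $\varphi:H\times H\to\mathbb R\cup\{+\infty\}$. Put $K_\varphi=\{x:\varphi(x,x)<\infty\}$. The problem studied in [15] is to find $u$ with $g(u)\in K_\varphi$ and
$$\langle Tu,g(v)-g(u)\rangle+\varphi(g(v),g(u))-\varphi(g(u),g(u))\ge0\quad\text{for all }v\in H.\tag{2.1}$$
Set $F=T\circ g^{-1}$. The operator $T$ is *$g$-monotone* if $F$ is monotone. Define the diagonal subdifferential by
$$Ax=\{a:\ \varphi(z,x)\ge\varphi(x,x)+\langle a,z-x\rangle\text{ for all }z\}$$
for $x\in K_\varphi$, and $Ax=\emptyset$ otherwise. With $x=g(u)$, problem (2.1) becomes $0\in Fx+Ax$.

**Definition 2.1.** The bifunction $\varphi$ is *skew-symmetric* if $\varphi(x,x)+\varphi(z,z)\ge\varphi(x,z)+\varphi(z,x)$ for all $x,z$. This makes $A$ monotone. We call $\varphi$ *admissible* if it is skew-symmetric, it is convex in its first argument, and $A$ is maximal monotone.

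For a convex function $h$ and $p\in\partial h(u)$, write $D_p(z,u)=h(z)-h(u)-\langle p,z-u\rangle$. If $q\in\partial h(v)$, then
$$0\le D_p(v,u)\le\langle q-p,v-u\rangle.\tag{2.2}$$

**Definition 2.2.** Let $\Omega$ be open and convex. A finite convex function $h$ is an *auxiliary function* for $F$ on $\Omega$ if
$$\langle Fv-Fu,z-u\rangle\le\langle q-p,v-u\rangle+D_p(z,u)\tag{2.3}$$
for all $u,v,z\in\Omega$, $p\in\partial h(u)$ and $q\in\partial h(v)$.

**Definition 2.3.** A positive semidefinite matrix $Q$ *dominates* a matrix $M$ if
$$2\langle M\xi,\eta\rangle\le\langle Q\xi,\xi\rangle+\langle Q\eta,\eta\rangle\quad\text{for all }\xi,\eta.$$
A convex function $h$ *dominates* a map $F$ on an open set if, in the sense of distributions there,
$$2\,\partial_\xi\langle F,\eta\rangle\le\partial_\xi^2h+\partial_\eta^2h\quad\text{for all }\xi,\eta.$$

For invertible $Q$, the matrix condition says that the operator norm $\|Q^{-1/2}MQ^{-1/2}\|$ is at most $1$. It persists if $Q$ is increased or $M$ is multiplied by a number in $[0,1]$. For constant skew $M$, a condition of this form appears in [16]. Adding a convex function to $h$ preserves both domination and (2.3).

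We use standard facts on monotone operators [1, 3]. We also use Alexandrov's theorem [8]: a convex function has a second-order Taylor expansion almost everywhere, and the Hessian $\nabla^2h$ in this expansion is the density of the absolutely continuous part of the distributional Hessian. The singular part is positive semidefinite. Hence, for a continuous matrix field $M$, domination of $M$ in the sense of distributions is equivalent to domination of $M(x)$ by $\nabla^2h(x)$ for almost every $x$. The volume of a set $Y$ is denoted by $|Y|$.

### 2.1. Special Cases

Partially relaxed strong monotonicity with constant $\alpha$, as defined in [15], can be rewritten as
$$\langle Fv-Fu,z-u\rangle\le\langle Fv-Fu,v-u\rangle+\alpha\|z-u\|^2.$$
This is the model for (2.3). Maximizing over $z$ shows that it is equivalent to cocoercivity of $F$ with constant $1/(4\alpha)$. It therefore implies (2.3) with $h=2\alpha\|\cdot\|^2$.

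The function $\frac\mu2\|\cdot\|^2$ is auxiliary for $F$ on $H$ exactly when $F$ is $\sqrt2\mu$-Lipschitz.

Relative Lipschitzness [6], with constant $1$, is (2.3) with $\langle q-p,v-u\rangle$ replaced by the smaller quantity $D_q(u,v)$. In particular, a differentiable convex function is auxiliary for its own gradient.

If $\varphi(v,u)=\phi(v)$ with $\phi$ proper, convex and lower semicontinuous, then $\varphi$ is admissible. This covers mixed variational inequalities, variational inequalities on closed convex sets, and complementarity problems.

## 3. Main Results

We first describe the method and prove convergence when an auxiliary function is given. We then prove that one always exists.

Until the end of Theorem 3.4, we assume that:

- $T$ is continuous and $g$-monotone, and $\varphi$ is admissible;
- $\Omega$ is an open convex set containing $K_\varphi$;
- $h:H\to\mathbb R$ is strongly convex and auxiliary for $F$ on $\Omega$;
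- the step sizes satisfy
$$0<\beta<\tfrac12,\qquad 0<\rho<\beta(1-\beta).\tag{3.1}$$

**Algorithm 3.1.** Choose $u_0$ with $g(u_0)\in\Omega$ and $p_0\in\partial h(g(u_0))$, and put $y_1=p_0$. For $k\ge1$, find $u_k$ with $g(u_k)\in K_\varphi$, and $p_k\in\partial h(g(u_k))$, such that
$$\langle\beta Tu_{k-1}+p_k-y_k,\ g(v)-g(u_k)\rangle+\beta\varphi(g(v),g(u_k))-\beta\varphi(g(u_k),g(u_k))\ge0\tag{3.2}$$
for all $v\in H$. Then correct by
$$y_{k+1}=\Big(1-\frac\rho\beta\Big)y_k+\frac\rho\beta\,p_k-\rho\,(Tu_k-Tu_{k-1}).\tag{3.3}$$

With $x_k=g(u_k)$, inequality (3.2) says that
$$a_k:=\beta^{-1}(y_k-p_k)-Fx_{k-1}\in Ax_k.$$
The operator $\partial h+\beta A$ is maximal monotone and strongly monotone, so $x_k$ exists and is unique. If $p_k$ is not unique, any choice is allowed. For $g=I$ and differentiable $h$, the method takes the following form.

**Algorithm 3.2.** Given $u_0\in\Omega$ and $y_1=\nabla h(u_0)$, compute
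$$u_k=(\nabla h+\beta A)^{-1}(y_k-\beta Tu_{k-1}),$$
and then $y_{k+1}$ from (3.3) with $p_k=\nabla h(u_k)$.

Unlike the corrector in [15], step (3.3) is explicit. For quadratic $h$ and $\rho=\beta$, Algorithm 3.2 would be the method of Malitsky and Tam [13], written in the form used in [4]. A shortened corrector is also used in [12], under a different relaxation of relative Lipschitzness. Here the difference $\beta-\rho$ pays for the first term on the right of (2.3).

Put
$$r_k=Fx_k+a_k,\qquad S_k=\langle p_k-p_{k-1},x_k-x_{k-1}\rangle,$$
$$\tau=\frac{\beta^2}{\rho},\qquad \gamma=\frac{\min\{\beta-\beta^2-\rho,\ \beta-2\beta^2\}}{\rho}>0.$$
For $z\in\Omega$, define
$$V_k(z)=h(z)-h(x_{k-1})-\langle y_k,z-x_{k-1}\rangle\quad(k\ge1),$$
$$W_k(z)=V_k(z)+\tau S_{k-1}\quad(k\ge2),\qquad C(z)=D_{p_0}(z,x_0)+\tau S_1.$$

**Lemma 3.3.** *For every $z\in\Omega$,*
$$W_2(z)+\rho\langle r_1,x_1-z\rangle\le C(z),\tag{3.4}$$
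$$W_{k+1}(z)+\rho\langle r_k,x_k-z\rangle+\gamma S_k\le W_k(z)\qquad(k\ge2),\tag{3.5}$$
$$W_{k+1}(z)\ge(1-\beta)D_{p_k}(z,x_k)+(\beta-\rho)\langle r_k,x_k-z\rangle\qquad(k\ge1).\tag{3.6}$$

*Proof.* Write $e_k=\beta(Fx_{k-1}-Fx_k)$, $\delta_k=x_k-x_{k-1}$ and $d_k=D_{p_{k-1}}(x_k,x_{k-1})$. By (2.2), $0\le d_k\le S_k$. Since $\beta r_k=y_k-p_k-e_k$, step (3.3) reads
$$y_{k+1}=y_k-\rho r_k=p_k+e_k+(\beta-\rho)r_k.\tag{3.7}$$
Taking $u=x_k$ and $v=x_{k-1}$ in (2.3), we get
$$\langle e_k,z-x_k\rangle\le\beta\big(S_k+D_{p_k}(z,x_k)\big).\tag{3.8}$$
Let $G_k=h(x_k)-h(x_{k-1})-\langle y_k,\delta_k\rangle$. The first equality in (3.7) gives
$$V_{k+1}(z)+\rho\langle r_k,x_k-z\rangle=V_k(z)-G_k.\tag{3.9}$$
Since $V_1(z)=D_{p_0}(z,x_0)$ and $G_1=d_1\ge0$, this proves (3.4).

For $k\ge2$ we have
$$\beta(a_k-a_{k-1})=-\rho r_{k-1}-(p_k-p_{k-1})+e_{k-1}.$$
Monotonicity of $A$ therefore yields $-\rho\langle r_{k-1},\delta_k\rangle\ge S_k-\langle e_{k-1},\delta_k\rangle$. Using (3.7), this inequality, and then (3.8) at index $k-1$ with $z=x_k$, we obtain
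$$\begin{aligned}
G_k&=d_k-\langle e_{k-1},\delta_k\rangle-(\beta-\rho)\langle r_{k-1},\delta_k\rangle\\
&\ge d_k+\frac{\beta-\rho}{\rho}S_k-\frac\beta\rho\langle e_{k-1},\delta_k\rangle\\
&\ge(1-\tau)d_k+\frac{\beta-\rho}{\rho}S_k-\tau S_{k-1}\\
&\ge(\tau+\gamma)S_k-\tau S_{k-1}.
\end{aligned}$$
The last step uses $(1-\tau)d_k\ge\min\{0,1-\tau\}S_k$. Substitution in (3.9) proves (3.5).

Finally, (3.7) gives
$$V_{k+1}(z)=D_{p_k}(z,x_k)-\langle e_k,z-x_k\rangle+(\beta-\rho)\langle r_k,x_k-z\rangle.$$
Now (3.6) follows from (3.8) and $\tau\ge\beta$. ∎

Define the averages
$$\bar x_N=\frac{\rho(x_1+\dots+x_{N-1})+\beta x_N}{\rho(N-1)+\beta}.$$

**Theorem 3.4.** *Under the assumptions above, for every $z\in K_\varphi$ and $N\ge1$,*
$$\langle Fz,\bar x_N-z\rangle+\varphi(\bar x_N,z)-\varphi(z,z)\le\frac{C(z)}{\rho N}.\tag{3.10}$$
*If (2.1) has a solution, then $u_k$ converges to a solution.*

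*Proof.* Summing the inequalities of Lemma 3.3 gives
$$(1-\beta)D_{p_N}(z,x_N)+\gamma\sum_{k=2}^NS_k+\rho\sum_{k=1}^{N-1}\langle r_k,x_k-z\rangle+\beta\langle r_N,x_N-z\rangle\le C(z).\tag{3.11}$$
By monotonicity of $F$, the definition of $A$ and skew-symmetry,
$$\langle r_k,x_k-z\rangle\ge\langle Fz,x_k-z\rangle+\varphi(x_k,z)-\varphi(z,z).$$
Convexity of $\varphi(\cdot,z)$ now gives (3.10).

Let $z$ be a zero of $F+A$. Then every term on the left of (3.11) is nonnegative. By strong convexity, $(x_k)$ is bounded and $x_k-x_{k-1}\to0$. Moreover,
$$\langle r_k,x_k-z\rangle\to0.\tag{3.12}$$
Since $h$ is finite and $F$ is continuous on $H$, the sequence $(p_k)$ is bounded and $e_k\to0$. By (3.3), $y_{k+1}$ is a convex combination of $y_k$ and $p_k+e_k$. Thus $b=\sup_k\|y_k\|$ is finite, and $(r_k)$ is bounded by (3.7).

Suppose that $x_{k_j}\to\hat x$. Then $x_{k_j+i}\to\hat x$ for each fixed $i$. For $r\in(F+A)x$ and $m\ge1$,
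$$\sum_{i=0}^{m-1}\langle r_{k_j+i}-r,\ x_{k_j+i}-x\rangle\ge0,\qquad \rho\sum_{i=0}^{m-1}r_{k_j+i}=y_{k_j}-y_{k_j+m}.$$
Letting $j\to\infty$ gives $m\langle r,\hat x-x\rangle\le2b\|\hat x-x\|/\rho$. As $m$ is arbitrary, $\langle r,\hat x-x\rangle\le0$. The operator $F+A$ is maximal monotone, so $\hat x$ is one of its zeros.

Let $z,z'$ be two cluster points. By (3.5) and (3.6), both $W_k(z)$ and $W_k(z')$ converge. Their difference is $h(z)-h(z')-\langle y_k,z-z'\rangle$, so $\langle y_k,z-z'\rangle$ converges. By (3.12), $\langle r_k,z-z'\rangle\to0$. Hence $\langle p_k,z-z'\rangle$ converges, by (3.7).

Passing to subsequences, we find $p\in\partial h(z)$ and $p'\in\partial h(z')$ with $\langle p-p',z-z'\rangle=0$. Strong convexity gives $z=z'$. Thus $x_k$ converges, and so does $u_k=g^{-1}(x_k)$. ∎

We turn to the existence of $h$. The first step relates the norm of a monotone matrix to a determinant.

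**Lemma 3.5.** *Let $M$ be a real matrix with $\langle M\xi,\xi\rangle\ge0$ for all $\xi$. Then $\det(I+M)\ge1$. If $\|M\|\ge1$, then $\det(I+M)\ge2$.*

*Proof.* For every principal submatrix $M'$ and every $t>0$, the matrix $M'+tI$ is invertible. Hence $\det M'\ge0$. The number $\det(I+M)$ equals $1$ plus the sum of all principal minors, which proves the first claim.

The second claim is clear for $n=1$. For $n\ge2$, take unit vectors $\xi,\eta$ with $\langle M\xi,\eta\rangle\ge1$. Choose an orthonormal basis whose first two vectors span a plane containing $\xi,\eta$ and diagonalize the quadratic form of $M$ on that plane. The leading block can then be written as
$$M'=\begin{pmatrix}a+c&-b\\ b&a-c\end{pmatrix},\qquad 0\le c\le a.$$
With $r=\sqrt{a^2+b^2}$, we have $1\le\|M'\|\le r+c$. Therefore
$$\operatorname{tr}M'+\det M'=2a+(r-c)(r+c)\ge2c+(r-c)\ge1.$$
The other principal minors are nonnegative, so $\det(I+M)\ge2$. ∎

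The next volume comparison is in the spirit of the Alexandrov–Bakelman–Pucci estimate. A *convex body* is a compact convex set with nonempty interior.

**Lemma 3.6.** *Let $K,Y,Z$ be convex bodies with $|Y+Z|<2|Y|$. Let $F$ be smooth and monotone near $K$, with $F(K)\subset Z$. Let $f:H\to\mathbb R$ be convex, with $\partial f(H)\subset K$. Then at some $y\in\operatorname{int}Y$ the function $f$ has a second-order expansion whose gradient $x_0$ and Hessian $P$ satisfy*
$$\|P^{1/2}DF(x_0)P^{1/2}\|<1.$$

*Proof.* Let $f_\varepsilon$ be a mollification of $f$. Its gradient takes values in $K$. Put $\Phi(y)=y+F(\nabla f_\varepsilon(y))$.

The map $\Phi$ is injective. Indeed, let $\Phi(y)=\Phi(y')$, and put $x=\nabla f_\varepsilon(y)$ and $x'=\nabla f_\varepsilon(y')$. Then
$$\langle y-y',x-x'\rangle+\langle Fx-Fx',x-x'\rangle=0.$$
Both terms are nonnegative, so the first vanishes. By (2.2), $x$ is then a subgradient of $f_\varepsilon$ at $y'$. Thus $x=x'$, and so $y=y'$.

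Since $\Phi(Y)\subset Y+Z$, the change of variables formula gives
$$\int_Y\det\big(I+P_\varepsilon^{1/2}\,DF(\nabla f_\varepsilon)\,P_\varepsilon^{1/2}\big)\,dy\le|Y+Z|,\qquad P_\varepsilon=\nabla^2f_\varepsilon.$$
The integrand equals $\det D\Phi$, and it is positive by Lemma 3.5. Wherever $f$ has a second-order expansion, $\nabla f_\varepsilon$ and $P_\varepsilon$ converge to its gradient and Hessian. By Fatou's lemma, the limiting determinant is less than $2$ on a subset of $Y$ of positive measure. Lemma 3.5 completes the proof. ∎

We combine this with a bump argument from Perron's method [11] and the vanishing discount device of ergodic control. Set
$$\lambda_n=\frac1{2^{1/n}-1}\le\frac n{\ln2}.$$

**Theorem 3.7.**

(i) *Let $\Omega\subset\mathbb R^n$ be open and convex, and let $F:\Omega\to\mathbb R^n$ be monotone and bounded. There is a convex function $h:\mathbb R^n\to\mathbb R$ that dominates $F$ on $\Omega$ and satisfies*
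$$\partial h(\mathbb R^n)\subset\lambda_n\,\overline{\operatorname{conv}}\,F(\Omega).$$

(ii) *Every monotone map $F:\mathbb R^n\to\mathbb R^n$ is dominated on $\mathbb R^n$ by a finite convex function.*

*Proof.* **Step 1: smooth maps.** Let $K,Z$ be convex bodies, and let $F$ be smooth and monotone near $K$, with $F(K)\subset Z$. Fix $\lambda>\lambda_n$ and put $Y=\lambda Z$. Then
$$|Y+Z|=(1+1/\lambda)^n|Y|<2|Y|.$$
We construct a convex function with subgradients in $Y$ that dominates $F$ on $\operatorname{int}K$.

Let $\mathcal C$ be the set of Lipschitz convex functions on $K$ whose gradient lies in $Y$ almost everywhere. The gradient condition is equivalent to
$$h(x)-h(x')\le s_Y(x-x')\qquad(x,x'\in K),$$
where $s_Y$ is the support function of $Y$. Thus $\mathcal C$ is closed under uniform limits and is equi-Lipschitz. Let $m$ be a bound for the oscillations of its members.

Fix $\delta>0$. Let $\mathcal F$ consist of those $h\in\mathcal C$ for which $h\le0$ and
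$$\nabla^2h(x)\ \text{ dominates }\ e^{\delta h(x)}DF(x)\quad\text{for almost every }x\in K.\tag{3.13}$$
This family contains $\langle y,x\rangle+\varepsilon\|x\|^2-R$ when $y\in\operatorname{int}Y$, $\varepsilon>0$ is small and $R$ is large. It is closed under uniform limits, because (3.13) is equivalent to its distributional form. By the Arzelà–Ascoli theorem, some $h\in\mathcal F$ maximizes $\int_Kh$.

We claim that $\max_Kh=0$. Suppose that $\max_Kh<0$, and apply Lemma 3.6 to
$$f(y)=\max_{x\in K}\{\langle x,y\rangle-h(x)\}.$$
We obtain $y$, $x_0$ and $P$. Any maximizer in the definition of $f(y)$ is a subgradient of $f$ at $y$, and so equals $x_0$. For sufficiently small $\varepsilon>0$, the matrix $Q=(P+2\varepsilon I)^{-1}$ satisfies
$$\|Q^{-1/2}DF(x_0)Q^{-1/2}\|<1.$$
Put $Q_1=(P+\varepsilon I)^{-1}$. For small $\zeta$,
$$f(y+\zeta)\le f(y)+\langle x_0,\zeta\rangle+\tfrac12\langle Q_1^{-1}\zeta,\zeta\rangle.$$
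Take $\zeta=Q_1(x-x_0)$ in the inequality $h(x)\ge\langle x,y+\zeta\rangle-f(y+\zeta)$. For $x\in K$ near $x_0$, this gives
$$h(x)\ge h(x_0)+\langle y,x-x_0\rangle+\tfrac12\langle Q_1(x-x_0),x-x_0\rangle.$$

Let $\pi(x)$ be the quadratic on the right with $Q$ in place of $Q_1$. Since $Q_1-Q$ is positive definite, there are $c,r>0$ such that, for all $x\in K$ with $\|x-x_0\|\le r$,
$$h(x)-\pi(x)\ge c\|x-x_0\|^2,\qquad\nabla\pi(x)\in Y,\qquad Q\text{ dominates }DF(x).$$
Choose $0<t<\min\{cr^2/4,-\max_Kh\}$. Define $\tilde h=\max\{h,\pi+t\}$ on this part of $K$, and $\tilde h=h$ on the rest of $K$.

We have $\tilde h=h$ wherever $\|x-x_0\|\ge r/2$. Thus $\tilde h$ is Lipschitz and locally convex on $K$, hence convex. Also $h\le\tilde h\le h+t\le0$. On the relatively open set $\{\tilde h>h\}$, its gradient lies in $Y$ and its Hessian $Q$ dominates $e^{\delta\tilde h}DF$. On the set $\{\tilde h=h\}$, the difference $\tilde h-h$ attains its minimum. Hence $\nabla\tilde h=\nabla h$ and $\nabla^2\tilde h\ge\nabla^2h$ at almost every point of that set.

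It follows that $\tilde h\in\mathcal F$. But $\tilde h(x_0)>h(x_0)$, and $K$ is the closure of its interior, so $\int_K\tilde h>\int_Kh$. This contradiction proves the claim.

Consequently $-m\le h\le0$, and (3.13) shows that $h$ dominates $e^{-\delta m}F$ on $\operatorname{int}K$. A subsequential limit as $\delta\to0$ belongs to $\mathcal C$ and dominates $F$ there. Denote it again by $h$, and extend it to $H$ by
$$x\mapsto\min_{x'\in K}\{h(x')+s_Y(x-x')\}.$$
The extension is convex and has all its subgradients in $Y$.

**Step 2: proof of (i).** A monotone map is continuous almost everywhere [1], so $F$ is measurable. Put $Z=\overline{\operatorname{conv}}\,F(\Omega)$. Exhaust $\Omega$ by convex bodies $K_j$, and choose mollifications $F_j$, defined near $K_j$, that converge to $F$ in $L^1_{\rm loc}$. These are monotone and take values in $Z$.

Apply Step 1 to $F_j$, the closed $1/j$-neighbourhood of $Z$, and $\lambda=\lambda_n+1/j$. Normalize the resulting functions to vanish at $0$. They are equi-Lipschitz, so a subsequence converges locally uniformly. The limit has subgradients in $\lambda_nZ$, and the distributional inequalities pass to the limit.

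**Step 3: proof of (ii).** We glue as in Hartman [10]. A monotone map on $\mathbb R^n$ is bounded on bounded sets. By (i), for each $j\ge0$ some finite convex $h_j$ dominates $F$ on $\{\|x\|<j+2\}$. For $j\ge1$, put $c_j=\max_{\|x\|\le j-1}h_j(x)$ and
$$\tilde h_j(x)=\max\{0,\ h_j(x)-c_j+R_j(\|x\|-j+1)^+\}.$$
Choose $R_j>0$ so large that the second entry is positive for $j\le\|x\|\le j+2$. Then $\tilde h_j$ is convex, vanishes for $\|x\|\le j-1$, and dominates $F$ on $\{j<\|x\|<j+2\}$. The sum $h_0+\sum_{j\ge1}\tilde h_j$ is locally finite. Since domination is a local property, it dominates $F$ everywhere. ∎

Next we pass from derivatives to triples of points, losing only an absolute constant.

**Lemma 3.8.** *Let $F$ be continuous and monotone on an open convex set $\Omega$. If $h$ dominates $F$ on $\Omega$, then $17h$ is an auxiliary function for $F$ on $\Omega$.*

*Proof.* Assume first that $F$ and $h$ are smooth, and fix $u,v,z\in\Omega$. We may translate, subtract a constant from $F$, and subtract an affine function from $h$. So we may assume that $u=0$, $F0=0$, $h(0)=0$ and $\nabla h(0)=0$. Then $h\ge0$.

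For $0\le t\le1$, put
$$\xi=\tfrac12z-v,\qquad m(t)=v+t\xi,\qquad\ell(t)=(1-t)h(v)+\tfrac t2h(z),\qquad s_t=\frac2{2-t}.$$
For $0\le s\le s_t$, the point $sm(t)$ lies in the triangle with vertices $0,v,z$. Define
$$f(s,t)=h(sm(t)),\quad R(s,t)=\langle F(sm(t)),m(t)\rangle,\quad\Theta(s,t)=\langle F(sm(t)),s\xi\rangle.$$
Convexity gives $0\le f(s,t)\le s\ell(t)$. For $t>0$, it also gives
$$f_s(1,t)\le\frac{f(s_t,t)}{s_t-1}\le\frac{2\ell(t)}t.\tag{3.14}$$
By monotonicity and domination, $0\le R_s\le f_{ss}$. Since $R$ and $f_s$ vanish at $s=0$, we have $0\le R\le f_s$. Applying domination to each of two terms, we also get
$$\Theta_s-R_t=\langle DF\,m,s\xi\rangle-\langle DF\,s\xi,m\rangle\le f_{ss}+f_{tt}.\tag{3.15}$$

Multiply (3.15) by $\omega(t)=6t(1-t)$, whose integral is $1$, and integrate over $[0,1]^2$. We have $\Theta(0,t)=0$, and $\Theta(1,t)\ge\langle Fv,\xi\rangle$ by monotonicity. Therefore
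$$\langle Fv,\xi\rangle\le\iint\omega R_t+\iint\omega f_{ss}+\iint\omega f_{tt}.$$
Integration by parts, the bound $0\le R\le f_s$, and (3.14) give
$$\iint\omega R_t=-\iint\omega'R\le\int_{1/2}^1(12t-6)\ell(t)\,dt=\tfrac14h(v)+\tfrac58h(z),$$
$$\iint\omega f_{ss}=\int_0^1\omega(t)f_s(1,t)\,dt\le12\int_0^1(1-t)\ell(t)\,dt=4h(v)+h(z),$$
$$\iint\omega f_{tt}=6\int_0^1\big(f(s,0)+f(s,1)\big)ds-12\iint f\le3h(v)+\tfrac32h(z).$$
Let $S=\langle\nabla h(v),v\rangle$. Then $h(v)\le S$ and $\langle Fv,v\rangle=R(1,0)\le S$. Hence
$$\langle Fv,z\rangle=2\langle Fv,v\rangle+2\langle Fv,\xi\rangle\le\tfrac{33}2S+\tfrac{25}4h(z)\le17\big(S+h(z)\big).$$
This is (2.3) for $17h$.

In general, mollify $F$ and $h$ with the same nonnegative kernel. This preserves monotonicity and domination, and the mollifications $F_\varepsilon,h_\varepsilon$ converge locally uniformly. Given $p\in\partial h(u)$, let $u_\varepsilon$ minimize
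$$h_\varepsilon(x)-\langle p,x\rangle+\|x-u\|^2$$
on a small closed ball about $u$. Then $u_\varepsilon\to u$, and for small $\varepsilon$ we have $\nabla h_\varepsilon(u_\varepsilon)=p-2(u_\varepsilon-u)\to p$. Approximate $v$ and $q\in\partial h(v)$ in the same way, and pass to the limit in the smooth inequality. ∎

We can now answer the question of the introduction.

**Theorem 3.9.** *Let $g$ be a homeomorphism of $\mathbb R^n$, and let $T:\mathbb R^n\to\mathbb R^n$ be continuous and $g$-monotone.*

(i) *The map $F=T\circ g^{-1}$ has a strongly convex auxiliary function $h$ on $\mathbb R^n$. With this one function, Algorithm 3.1 satisfies (3.10) for every admissible $\varphi$, every starting point and all step sizes in (3.1). It converges to a solution of (2.1) whenever a solution exists.*

(ii) *Let $\Omega$ be a bounded open convex set of diameter $d$, and suppose that $L=\operatorname{diam}F(\Omega)>0$. There is a strongly convex $h:\mathbb R^n\to\mathbb R$, auxiliary for $F$ on $\Omega$, with*
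$$\operatorname{diam}\partial h(\Omega)\le25\,nL.$$
*With this function, $\beta=1/3$ and $\rho=1/5$, every admissible $\varphi$ with $K_\varphi\subset\Omega$ satisfies*
$$\sup_{z\in K_\varphi}\big\{\langle Fz,\bar x_N-z\rangle+\varphi(\bar x_N,z)-\varphi(z,z)\big\}\le\frac{200\,nLd}{N}.$$

*Proof.* Take $h_0$ from Theorem 3.7(ii) in case (i), and from Theorem 3.7(i) in case (ii). By Lemma 3.8, $h=17h_0+\varepsilon\|\cdot\|^2$ is a strongly convex auxiliary function for every $\varepsilon>0$. Theorem 3.4 gives (i).

In case (ii),
$$\operatorname{diam}\partial h(\Omega)\le\frac{17nL}{\ln2}+2\varepsilon d\le25\,nL$$
for small $\varepsilon$. By (2.2), $C(z)\le25(1+\tau)nLd$. The stated step sizes satisfy (3.1), and $(1+\tau)/\rho=70/9<8$. Now apply (3.10). ∎

The factor $n$ in the size of $h$ cannot be removed. Our example uses localized plane waves, a standard tool of convex integration; see [7].

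**Theorem 3.10.**

(i) *Let $B$ be the open unit ball of $\mathbb R^n$, $n\ge2$, and let $\varepsilon>0$. There is a smooth monotone map $F$, equal to the identity outside a compact subset of $B$, with $F(B)\subset B$ and the following properties. Every convex $h$ that dominates $F$ on $B$ has $\operatorname{diam}\partial h(B)\ge2(n-\varepsilon)$. Every auxiliary function $h$ for $F$ on $B$ has $\operatorname{diam}\partial h(B)\ge n-\varepsilon$.*

(ii) *Every infinite-dimensional Hilbert space carries a continuous monotone map that has no continuous auxiliary function on any open ball about the origin.*

*Proof.* (i) Let $\mathcal W$ be the set of $w\in C_c^\infty(B;\mathbb R^n)$ for which $\operatorname{div}w=0$ and
$$E_w=I+\tfrac12(Dw+Dw^{\mathsf T})$$
is positive definite everywhere. Write $|\cdot|$ for the Frobenius norm of a matrix. Since $\operatorname{tr}E_w=n$, the number $J=\sup_{\mathcal W}\int_B|E_w|^2$ is at most $n^2|B|$. We show that equality holds.

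Fix $w\in\mathcal W$, and choose $c>0$ with $E_w\ge cI$. Let $\mu(x)$ be the second largest eigenvalue of $E_w(x)$, a continuous function of $x$. Choose finitely many disjoint cubes in $B$, with centres $x_j$, and smooth cutoffs $0\le\chi_j\le1$ supported in them, such that $\|E_w-E_w(x_j)\|<c/4$ on the $j$th cube and
$$\sum_j\mu(x_j)^2\int\chi_j^2\ge\frac12\int_B\mu^2.$$
Let $\xi_j,\eta_j$ be orthonormal eigenvectors for the two largest eigenvalues of $E_w(x_j)$. For large $\nu$, put
$$\psi_j=\nu^{-2}\mu(x_j)\chi_j\sin(\nu\langle\xi_j,x\rangle),\qquad w_\nu=w+\sum_j\big((\partial_{\xi_j}\psi_j)\eta_j-(\partial_{\eta_j}\psi_j)\xi_j\big).$$
Then $\operatorname{div}w_\nu=0$. On the $j$th cube,
$$E_{w_\nu}=E_w-\tfrac12\mu(x_j)\chi_j\sin(\nu\langle\xi_j,x\rangle)\,(\xi_j\eta_j^{\mathsf T}+\eta_j\xi_j^{\mathsf T})+O(1/\nu).$$
The oscillating term is at least $-\frac12E_w(x_j)$, so $w_\nu\in\mathcal W$ for large $\nu$. Letting $\nu\to\infty$ and using the Riemann–Lebesgue lemma, we obtain
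$$J\ge\int_B|E_w|^2+\frac14\sum_j\mu(x_j)^2\int\chi_j^2\ge\int_B|E_w|^2+\frac18\int_B\mu^2.$$
Along a maximizing sequence, $\mu$ therefore tends to $0$ in $L^2$. Since $|E_w|\ge n-(n-1)\mu$, we conclude that $J=n^2|B|$.

Choose $w\in\mathcal W$ with $\int_B|E_w|^2\ge n(n-\varepsilon)|B|$, and put $F=I+w$. This map is strictly monotone, hence injective. It fixes every point outside $B$, so $F(B)\subset B$.

Let $f$ be convex on $B$, with distributional Hessian $D^2f\ge E_w$, and put $\Lambda=\operatorname{diam}\partial f(B)$. Integration by parts gives
$$\int(E_w-I):D^2f=\int f\,\Delta\operatorname{div}w=0.$$
It follows that
$$n(n-\varepsilon)|B|\le\int_B E_w:D^2f=(\Delta f)(B)\le\tfrac12\Lambda\,n|B|.$$
For the last inequality, mollify $f$, apply the divergence theorem on smaller concentric balls, and pair antipodal boundary points. Thus $\Lambda\ge2(n-\varepsilon)$.

If $h$ dominates $F$, the choice $\xi=\eta$ in Definition 2.3 shows that we may take $f=h$. If $h$ is auxiliary, then (2.2) and (2.3) with $z=v$ show that $2\partial h-F$ is monotone. We may then take $f=2h$.

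(ii) Choose mutually orthogonal subspaces $H_j$ of dimension $4^j$, $j\ge1$, with orthogonal projections $P_j$. Let $I+w_j$ be the map from (i) on $H_j$, with $\varepsilon=1$. Since $\|w_j(x)\|\le2$ everywhere, the map
$$Fx=x+\sum_j2^{-j}w_j(2^jP_jx)$$
is continuous. It is an orthogonal sum of monotone maps, so it is monotone.

Suppose that $h$ is a continuous auxiliary function on a ball about $0$. It is Lipschitz near $0$, with some constant $\Lambda$. Subgradients of its restriction to $H_j$ are projections of subgradients of $h$. Hence, for large $j$, the function $x\mapsto4^jh(2^{-j}x)$ is auxiliary for $I+w_j$ on the unit ball of $H_j$, and it is $2^j\Lambda$-Lipschitz there. Part (i) gives $2^{j+1}\Lambda\ge4^j-1$ for all large $j$, which is impossible. ∎

In particular, the best constant in Theorem 3.7(i) lies between $n$ and $n/\ln2$. The best constant in the bound on $\operatorname{diam}\partial h(\Omega)$ in Theorem 3.9(ii) lies between $n/2$ and $25n$.
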